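# Sharp limits of nonlinear accessibility in feature superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear probes need about $k^2$ dimensions to read every combination of $k$ active features, and nonlinear decoders are expected to reduce this to about $k$. We determine how much of that gain survives Gaussian observation noise of scale $\sigma$. For a random dictionary of $m$ features with $k=m^{o(1)}$, and for every profile of active coefficients, we find the smallest worst-case error attainable by any decoder. The best decoder multiplies the interference from a coefficient $t$ by $\sqrt{(1-t^2/\lambda^2)_+}$, where $\lambda=\sigma\sqrt{2\ln m}$. As a result, reading all $k$-sparse inputs has the sharp threshold $d\sim\sigma^2k^2\ln^2m/\varepsilon^2$ when interference is the binding constraint. This is $\Theta(k^2\ln m)$ when noise takes a fixed share of the tolerance $\varepsilon$. The lower bound persists for any dictionary with a random component, and the upper bound is attained in polynomial time. Nonlinear encoding behaves differently: an encoder that may activate $r=o(k)$ auxiliary features divides the required dimension by $r+1$, and this factor is sharp.

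## 1 Introduction

A layer of width $d$ can hold $m\gg d$ features if few are active at once (Elhage et al., 2022). Reading all $k$-sparse inputs with a linear map requires a width nearly quadratic in $k$ (Garg et al., 2026), while compressed sensing requires a width nearly linear in $k$ (Candès et al., 2006). This gap organizes the theory of superposition (Shi et al., 2026) and motivates sparse autoencoders (SAEs) with iterative inference (Costa et al., 2025; Barin-Pacela et al., 2026).

Vompa (2026) adds observation noise to this picture. For one fixed support and a random dictionary, linear decoding succeeds with $d=O_\varepsilon(k\ln m)$ and $\sigma=O_\varepsilon(1/\sqrt{\ln m})$. That work proposes nonlinear decoding and nonlinear encoding as two ways around interference. It also observes that the success of a decoder depends on the coefficient distribution.

A model uses one dictionary for all of its inputs, including unusual combinations of features. We therefore ask how much interference each kind of nonlinearity can remove when it must succeed on every input.

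Our contribution is an asymptotically exact answer:

- We compute the interference that no decoder can remove, as a function of the coefficient profile. It comes entirely from features below the noise floor. At the noise level above, it restores the $k^2\ln m$ scaling for decoders of unlimited depth, size and running time.
- We attain this limit by following iterative hard thresholding (IHT) with an input-dependent linear probe. Only a final scalar shrinkage depends on the profile.
- We show that re-weighting the active features cannot break the quadratic barrier for any dictionary, and we determine the gain from writing to inactive features.

## 2 Theory: uniform recovery under noise

### 2.1 Linear encoding and arbitrary decoding

**Definition 1 (Noisy linear encoding).** An input $x\in\mathbb R^m$ is observed as
$$y=Ax+z,\qquad z\sim N(0,\sigma^2I_d).$$
Let $g_1,\dots,g_m$ be independent and uniform on the unit sphere. The dictionary $A=[a_1,\dots,a_m]$ is *$\kappa$-smoothed*, for $0<\kappa\le1$, if
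$$a_j=\sqrt{1-\kappa^2}\,\bar a_j+\kappa g_j,$$
where the $\bar a_j$ are arbitrary fixed unit vectors. It is *random* if $\kappa=1$.

**Definition 2 (Optimal tolerance).** For a set of inputs $\mathcal X$, let $\varepsilon^*(A,\mathcal X)$ be the infimum of all $\varepsilon$ for which some decoder $\hat x$ satisfies
$$\mathbb P\big(\|\hat x(y)-x\|_\infty>\varepsilon\big)\le \tfrac14\quad\text{for every }x\in\mathcal X.$$
The decoder may be randomized, and it knows $A$, $\sigma$ and $\mathcal X$. The dictionary is held fixed in this probability.

Write $\Sigma_k$ for the $k$-sparse vectors. A *profile* is a vector $t\in[0,\infty)^{k-1}$. The class $\mathcal X(t)\subset\Sigma_k$ contains the vectors with $k-1$ coordinates of magnitudes $t_1,\dots,t_{k-1}$, one further unrestricted coordinate, and zeros elsewhere. Positions and signs are arbitrary.

The noise floor and the overlap scale are
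$$\lambda=\sigma\sqrt{2\ln m},\qquad \mu=\sqrt{2\ln m/d}.$$
We work in the regime
$$m\to\infty,\qquad \ln k=o(\ln m),\qquad k\ln m=o(d).\tag{1}$$
All parameters may depend on $m$. "With high probability" (w.h.p.) refers to the dictionary, and $o(\cdot)$ terms involving the dictionary are meant in probability.

### 2.2 Linear versus nonlinear decoding

Garg et al. (2026) prove that uniform linear decoding requires $d=\Omega_\varepsilon\big(\frac{k^2}{\ln k}\ln\frac mk\big)$. Ivanitskiy et al. (2026) give a sharp worst-case criterion for a one-step ReLU decoder. Neither result restricts general decoders.

Debiased estimators (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) give $\varepsilon^*(A,\Sigma_k)=O(\lambda+\sigma k\ln m/\sqrt d)$. Cai and Guo (2017) prove a lower bound with a similar second term, but its source is an unknown design covariance, which our model does not have.

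The closest work is that of Chen et al. (2026), who ask when a Gaussian design permits sup-norm error $O(\|A^\top z\|_\infty)$. They show that $O(k\ln m)$ measurements suffice for a fixed input, and that $\Omega(k^2)$ are needed when both input and noise may depend on $A$. They conjecture an additional logarithmic factor in the lower bound, and they raise the case of independent noise. Corollary 1 settles both points for sup-norm recovery in regime (1).

### 2.3 The worst-case scenario of nonlinear decoding

A feature with coefficient $t$, in the most harmful position for a given target, adds about $\mu t$ to the matched-filter readout $A^\top y$ of that target. A heuristic count suggests how much of this a decoder can subtract. About $me^{-d\rho^2/2}$ columns have overlap $\rho$ with the target. A coefficient $t$ placed on a random one of them cannot be located if their number exceeds $e^{t^2/2\sigma^2}$. Equality holds at $\rho=\mu\sqrt{1-t^2/\lambda^2}$.

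Accordingly, for a profile or an input $t$, define
$$I(t)=\mu\sum_\ell |t_\ell|\sqrt{\big(1-t_\ell^2/\lambda^2\big)_+},\qquad J(t)=\mu\sum_{\ell:\,|t_\ell|\le2\lambda}|t_\ell|.\tag{2}$$
We call $I$ the *irreducible interference*. The quantity $J\ge I$ appears only in error terms.

**Lemma 1 (Hidden interference).** For a $\kappa$-smoothed dictionary,
$$\varepsilon^*(A,\mathcal X(t))\ge\kappa\big(I(t)-o(J(t))\big).$$
For a random dictionary, also
$$\varepsilon^*(A,\mathcal X(t))\ge\tfrac12\big(\lambda+I(t)\big)-o(\lambda+J(t)).$$
Both bounds hold even when inputs are required to be nonnegative.

**Lemma 2 (Readout).** Fix $\eta\in(0,1/100)$ and let $A$ be random. There is a randomized polynomial-time map $y\mapsto v\in\mathbb R^m$, depending only on $A,k,\sigma,\eta$, for which the following holds w.h.p. For every $x\in\Sigma_k$, with probability $1-o(1)$ uniformly in $x$, each coordinate $i$ satisfies
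$$|v_i-x_i|\le I(x)+\Delta\qquad\text{or}\qquad x_i=0\ \text{ and }\ |v_i|\le\lambda+\Delta,$$
where $\Delta=7\sqrt\eta\,(\lambda+J(x))$.

**Theorem 1 (Optimal nonlinear decoding).** For a random dictionary and every sequence of profiles,
$$\varepsilon^*(A,\mathcal X(t))=\max\Big\{I(t),\ \frac{\lambda+I(t)}2\Big\}+o\big(\lambda+J(t)\big).$$

Each summand of $I$ is largest at $|t_\ell|=\lambda/\sqrt2$, which identifies the hardest inputs.

**Corollary 1 (Uniform recovery threshold).** Let $I_k=k\mu\lambda/2=\sigma k\ln m/\sqrt d$. For a random dictionary,
$$\varepsilon^*(A,\Sigma_k)=(1+o(1))\max\Big\{I_k,\ \frac{\lambda+I_k}2\Big\}.$$
Within regime (1), the threshold dimension for a tolerance $\varepsilon\ge\lambda$ is therefore
$$d=(1+o(1))\,\frac{\sigma^2k^2\ln^2m}{\varepsilon^2}.\tag{3}$$
If $k\to\infty$, a $\kappa$-smoothed dictionary needs at least $(1-o(1))\kappa^2$ times this dimension.

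In particular, error $C\lambda$ requires $d\ge(1-o(1))k^2\ln m/(2C^2)$. The same holds for Gaussian designs, whose column norms are uniformly $1+o(1)$. Since $\|A^\top z\|_\infty\le(1+o(1))\lambda$ with probability tending to one, this gives the bound conjectured by Chen et al., even for independent noise.

The proofs are in Appendices A–C.

### 2.4 The worst-case scenario of nonlinear encoding

A nonlinear encoder sees $x$ and writes $Ac$, choosing $c$ to offset the interference in advance. The optimal-encoder baseline of Vompa (2026) adjusts coefficients on the active support. For uniform recovery of coefficient values, this freedom gains almost nothing.

**Lemma 3 (Encoding on the active support).** Let $A,B\in\mathbb R^{d\times m}$ be arbitrary and let $\varepsilon<1/2$. Suppose every $x\in\Sigma_k\cap[-1,1]^m$ has a $c$ with $\operatorname{supp}c\subset\operatorname{supp}x$ and $\|B^\top Ac-x\|_\infty\le\varepsilon$. Then a single diagonal matrix $D$ satisfies
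$$\|B^\top ADx-x\|_\infty\le\frac{\varepsilon}{1-2\varepsilon}\quad\text{for all such }x.$$

The lower bound of Garg et al. thus applies to these encoders for fixed $\varepsilon<1/3$. Writing to inactive features changes the answer.

**Definition 3 (Encoding with auxiliary features).** Let
$$\varepsilon_r(A)=\sup_{x\in\Sigma_k\cap[-1,1]^m}\ \min_{|\operatorname{supp}c\setminus\operatorname{supp}x|\le r}\|A^\top Ac-x\|_\infty .$$

**Theorem 2 (Optimal nonlinear encoding).** Let $A$ be random, and assume (1) with $k+r$ in place of $k$. Put
$$\Gamma_-=\mu\sqrt{\max\Big\{\frac{k^2}{r+1},\,k\Big\}},\qquad \Gamma_+=\mu\sqrt{\frac{k^2}{r+1}+k}.$$
Then
$$(1-o(1))\frac{\Gamma_-}{1+\Gamma_-}\le\varepsilon_r(A)\le(1+o(1))\frac{\Gamma_+}{1+\Gamma_+}.$$
The upper bound is attained by a polynomial-time encoder with $\|Ac\|_2\le(1+o(1))\|x\|_2$.

The bounds agree when $r+1=o(k)$ or $k=o(r)$, and otherwise differ asymptotically by at most $\sqrt2$. For fixed $\varepsilon\in(0,1)$ and $r+1=o(k)$, the threshold is
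$$d=(2+o(1))\,\frac{(1-\varepsilon)^2k^2\ln m}{\varepsilon^2(r+1)}.$$
Observation noise adds at most $\lambda$ to the error, with probability tending to one. The proofs are in Appendix D.

## 3 Examples: evaluating theory

### 3.1 Coefficient distributions

Suppose the profile is strongly decaying, meaning $t_{\ell+1}\le\theta t_\ell$ for a fixed $\theta<1$. Then $J\le2\mu\lambda/(1-\theta)=o(\lambda)$, so the optimal tolerance is $(1+o(1))\lambda/2$ as soon as $d\gg k\ln m$. The same holds if all entries of the profile exceed $2\lambda$.

For the evenly spread profile $t_\ell=\ell/k$ with $1/k\ll\lambda\le1/2$, a Riemann sum gives $I=(1+o(1))k\mu\lambda^2/3$ and $J=O(I)$. For constant $\lambda$, the required dimension is again quadratic in $k$. The barrier therefore does not require finely tuned coefficient values.

### 3.2 Encoding versus decoding

Fix a small $\varepsilon$, let $k\to\infty$, and give the noise a fixed share of the tolerance, $\lambda=\alpha\varepsilon$ with $0<\alpha<1$. Restricting inputs to $[-1,1]^m$ does not change (3), as noted in Appendix B.3.

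| Encoding | Decoding | Inputs | Dimension |
|---|---|---|---|
| Linear | Matched filter | One support | $O(k\ln m)$ (Vompa, 2026) |
| Linear | Linear | All | $k^2\ln m$, up to a factor $\ln k$ (Garg et al., 2026) |
| Linear | Arbitrary | All | $(\alpha^2/2+o(1))\,k^2\ln m$ (Corollary 1) |
| Active support | Linear | All | $k^2\ln m$, up to a factor $\ln k$ (Lemma 3) |
| $r=o(k)$ auxiliary features | Matched filter | All | $\Theta(k^2\ln m/(r+1))$ (Theorem 2) |

The second and fourth rows optimize over dictionaries, while the others concern random dictionaries.

## 4 Discussion

The encoder knows which weak features are active, so it can cancel their interference. The decoder cannot locate them, and their combined effect looks like a change in the target coefficient. This has a consequence for evaluating SAEs. A synthetic benchmark that keeps every active coefficient well above the noise floor omits the inputs on which every decoder fails.

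### 4.1 Limitations

The results are asymptotic and assume Gaussian noise and $k=m^{o(1)}$. They concern worst-case positions of the active features, and we do not know how often trained models encounter such inputs. Lemma 1 needs a random component in the dictionary. For $r>0$, the encoding lower bound covers only random dictionaries with the matched filter.

## 5 Conclusion

Under observation noise, nonlinear decoding reduces interference to the quantity in (2) and no further. When noise takes a fixed share of the tolerance, this saves only a constant factor in dimension over linear decoding of a random dictionary. An encoder with auxiliary features can save a factor of order $k$.

## References

- Barin-Pacela, Joshi, Camacho, Lacoste-Julien and Klindt (2026). Stop probing, start coding. arXiv:2603.28744.
- Blumensath and Davies (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*
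- Cai and Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*
- Candès, Romberg and Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*
- Candès and Tao (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory.*
- Chen, Li, Tian and Zhu (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.
- Costa, Fel, Lubana, Tolooshams and Ba (2025). From flat to hierarchical: extracting sparse representations with matching pursuit. *NeurIPS.*
- Elhage et al. (2022). Toy models of superposition. *Transformer Circuits Thread.*
- Foucart and Rauhut (2013). *A Mathematical Introduction to Compressive Sensing.*
- Garg, Kleinberg and Peng (2026). How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.
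- Han and Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory.*
- Ivanitskiy, Jasper, King and Mixon (2026). Towards a mathematical theory of superposition. arXiv:2608.27540.
- Javanmard and Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR.*
- Rasines and Young (2023). Splitting strategies for post-selection inference. *Biometrika.*
- Shi, Li, Han and Hernández-Lobato (2026). Feature superposition in neural networks: from theory to practice. arXiv:2609.06862.
- Tropp (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory.*
- Vompa (2026). High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556.
- Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory.*
- Zhang and Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B.*

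## A Geometry of a random dictionary

By scaling, take $\sigma=1$ in Appendices A–C, so that $\mu=\lambda/\sqrt d\to0$. Write $|\cdot|$ for the Euclidean norm and $\rho_{ij}=\langle a_i,a_j\rangle$. The parameter $\eta\in(0,1/100)$ stays fixed as $m\to\infty$ and is sent to zero afterwards.

### A.1 Overlap concentration

For $g$ uniform on the sphere, $\mathbb Ee^{\langle v,g\rangle}\le e^{|v|^2/2d}$ (see Vompa, 2026, Appendix A). Hence, for $s\ge0$,
$$\mathbb P(\langle v,g\rangle\ge s)\le e^{-ds^2/(2|v|^2)}.\tag{4}$$
For unit $v$, the density of $\langle v,g\rangle$ is at least $c\sqrt d\,(1-s^2)^{(d-3)/2}$. Integrating over $[s,s+d^{-1/2}]$ gives, uniformly for $0\le s\le\mu$,
$$\mathbb P(\langle v,g\rangle\ge s)\ge e^{-ds^2/2}m^{-o(1)}.\tag{5}$$

Let $\delta_s=\max_{|T|\le s}\|A_T^\top A_T-I\|_{\rm op}$. The Gaussian restricted isometry theorem (Foucart and Rauhut, 2013, Theorem 9.2), followed by column normalization, gives
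$$\delta_s\le C_0\mu\sqrt s\quad\text{w.h.p., whenever }\mu^2s\to0,\tag{6}$$
with an absolute constant $C_0\ge1$. We repeatedly use that $|((A^\top A-I)h)_T|\le\delta_s|h|$ when $|T\cup\operatorname{supp}h|\le s$.

**Lemma 4.** Let $q=\lceil5/\eta^2\rceil$. W.h.p. the following hold.

(a) $|\rho_{ij}|\le2\mu$ for all $i\ne j$.

(b) There are no disjoint sets $P,Q$ of size $q$ with $|\rho_{ij}|>\eta\mu$ for all $i\in P$, $j\in Q$.

(c) Let $\tilde z$ be an independent standard Gaussian vector. With probability $1-o(1)$ given $A$, each $i$ has fewer than $q$ indices $j\ne i$ satisfying
$$\langle a_j,\tilde z\rangle^2+d\rho_{ij}^2>(1+\eta)^2\lambda^2.$$

*Proof.* Part (a) follows from (4) and a union bound.

For (b), condition on columns $A_P$ that satisfy (a). Every signed sum of them has squared norm at most $2q$. A column $a_j$ with all $q$ overlaps above $\eta\mu$ in magnitude has inner product above $q\eta\mu$ with one such sum. By (4), this has probability at most $2^qm^{-q\eta^2/2}$, independently over $j$. The union bound over $P,Q$ is $2^{q^2}m^{2q-q^2\eta^2/2}=o(1)$.

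For (c), with probability $1-o(1)$ we have $|\tilde z|^2\le d+d^{3/4}$ and $|\langle a_i,\tilde z\rangle|\le2\lambda$ for all $i$. Fix $i$ and condition on a pair $(a_i,\tilde z)$ satisfying these bounds. For each unit $(p_1,p_2)\in\mathbb R^2$,
$$|p_1\tilde z+p_2\sqrt d\,a_i|^2\le(1+o(1))d.$$
Choose $O_\eta(1)$ directions so that every planar vector longer than $(1+\eta)\lambda$ has projection above $(1+\eta/2)\lambda$ on one of them. By (4), each $j$ satisfies the inequality in (c) with probability at most $m^{-1-\eta/2}$, independently. So $q$ indices do so with probability at most $m^{-q\eta/2}\le m^{-2}$. Sum over $i$, and apply Markov's inequality to the failure probability given $A$. ∎

### A.2 Interference cancellation

Both upper bounds use the following greedy form of the dual certificate construction of Candès and Tao (2005).

**Lemma 5.** Let $A$ have unit columns and $\delta_{|T|+n}\le\delta<1$. Suppose $\|A_R^\top A_T\|_{\rm op}\le\theta$ for every $R$ of size $n$ disjoint from $T$. Let $w\in\mathbb R^T$ and $\gamma\ge0$ satisfy
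$$n\gamma^2\ge\theta^2|w|^2/(1-\delta)^3.$$
Then one can compute in polynomial time a vector $\beta$, in the span of $A_T$ and at most $n-1$ other columns, with
$$A_T^\top\beta=w,\qquad |\langle a_j,\beta\rangle|\le\gamma\ \ (j\notin T),\qquad|\beta|\le|w|/\sqrt{1-\delta}.$$

*Proof.* Let $\beta_R$ be the shortest vector with $A_T^\top\beta_R=w$ and $A_R^\top\beta_R=0$. It lies in the span of $A_{T\cup R}$ and satisfies the stated norm bound. Starting from $R=\varnothing$, add to $R$ any $j\notin T$ with $|\langle a_j,\beta_R\rangle|>\gamma$. The feasible affine spaces are nested, so
$$|\beta_{R\cup\{j\}}|^2-|\beta_R|^2=|\beta_{R\cup\{j\}}-\beta_R|^2>\gamma^2.$$
After $n$ additions we would have $|\beta_R-\beta_\varnothing|^2=|\beta_R|^2-|\beta_\varnothing|^2>n\gamma^2$.

However, $\beta_R-\beta_\varnothing$ lies in the span of $A_{T\cup R}$, and its inner products with these columns are $(0,-A_R^\top\beta_\varnothing)$. Since $\beta_\varnothing=A_T(A_T^\top A_T)^{-1}w$,
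$$|\beta_R-\beta_\varnothing|^2\le\frac{|A_R^\top\beta_\varnothing|^2}{1-\delta}\le\frac{\theta^2|w|^2}{(1-\delta)^3}.$$
The process therefore stops with $|R|<n$. ∎

## B Lower bound for arbitrary decoding

This appendix proves Lemma 1. Write $\mathcal N=N(0,I_d)$, $*$ for convolution, and TV for total variation distance.

### B.1 Soft covering

We need a Gaussian form of the soft covering lemma (Wyner, 1975; Han and Verdú, 1993).

**Lemma 6.** Let $w_1,\dots,w_N$ each have law $V$. Suppose $\operatorname{Cov}(\phi(w_j),\phi(w_{j'}))\le0$ for all $j\ne j'$ and all bounded measurable $\phi$. Their empirical law $\hat V$ satisfies, for $\tau,u>0$,
$$\mathbb E\,\mathrm{TV}(\hat V*\mathcal N,V*\mathcal N)\le\mathbb P(|w_1|>\tau)+e^{-u^2/2}+\sqrt{e^{\tau^2/2+\tau u}/N}.$$

*Proof.* The density of $N(w,I)$ relative to $\mathcal N$ is $L(w,y)=e^{\langle w,y\rangle-|w|^2/2}$. Split it at $M=e^{\tau^2/2+\tau u}$. The part $L\mathbf 1_{L>M}$ contributes at most its mean, which is
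$$\mathbb P\big(|w_1|^2/2+\langle w_1,z\rangle>\ln M\big)\le\mathbb P(|w_1|>\tau)+e^{-u^2/2}.$$
The part $L\mathbf 1_{L\le M}$ has second moment at most $M\,\mathbb EL=M$. By the covariance assumption and Cauchy–Schwarz, it contributes at most $\sqrt{M/N}$. ∎

Convolution does not increase TV. Replacing one factor at a time therefore gives
$$\mathrm{TV}(\hat V_1*\cdots*\hat V_n*\mathcal N,\ V_1*\cdots*V_n*\mathcal N)\le\sum_\ell\mathrm{TV}(\hat V_\ell*\mathcal N,V_\ell*\mathcal N).\tag{7}$$

### B.2 Hiding weak features

Call $\ell$ *weak* if $0<t_\ell\le(1-2\eta)\lambda$. Place all other entries of the profile on fixed coordinates. They are the same under every hypothesis below, so we omit them from the notation. Divide the remaining coordinates into sets $F_1,F_2,Q$, each of size at least $m/4$. Sums over $\ell$ now run over weak indices.

Put
$$s_\ell=\sqrt{\big((1-\eta)^2\lambda^2-t_\ell^2\big)/d},\qquad I'=\sum_\ell t_\ell s_\ell.$$
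Comparing with (2) term by term gives $I'\ge I(t)-2\sqrt\eta\,J(t)$.

For a target $i\in F_1\cup F_2$, let $\hat a_i=a_i/|a_i|$ and $\alpha_{ij}=\langle g_j,\hat a_i\rangle$. W.h.p. all $|a_i|=1+o(1)$, and $|\alpha_{ij}|\le2\mu$ for all $j\in Q$. Define the pools
$$Q^\pm_{i\ell}=\{j\in Q:\ \pm\alpha_{ij}\ge s_\ell\}.$$
Given $a_i$, each pool has binomial size, with mean at least $e^{t_\ell^2/2}m^{2\eta-\eta^2-o(1)}$ by (5). Chernoff's bound and a union bound show that w.h.p. all pools satisfy
$$|Q^\pm_{i\ell}|\ge e^{t_\ell^2/2}m^\eta.\tag{8}$$

Given $A$, draw $j_\ell$ independently and uniformly from $Q^\pm_{i\ell}$, and set
$$X_i^\pm=\sum_\ell t_\ell\Big(e_{j_\ell}-\frac{\kappa\alpha_{ij_\ell}}{|a_i|}e_i\Big).$$
The draws are distinct with probability at least $1-k^2m^{-\eta}=1-o(1)$. In that case the input belongs to $\mathcal X(t)$, whatever multiple of $e_i$ is added. Moreover,
$$(X_i^+)_i\le-\kappa I'/|a_i|,\qquad (X_i^-)_i\ge\kappa I'/|a_i|,\tag{9}$$
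and
$$AX_i^\pm=\sum_\ell t_\ell p_{j_\ell},\qquad p_j=\sqrt{1-\kappa^2}\,\bar a_j+\kappa g_j^\perp,\qquad g_j^\perp=g_j-\alpha_{ij}\hat a_i.$$

Fix $i,\ell$ and a sign. Condition on $a_i$ and on a pool size satisfying (8). The pool is then a uniform subset of $Q$, and its vectors $g_j^\perp$ are i.i.d. and independent of that subset. Listed in random order, the vectors $t_\ell p_j$ have a common law $V_{i\ell}$. They satisfy the covariance condition of Lemma 6, because sampling without replacement gives nonpositive covariances.

The law $V_{i\ell}$ does not depend on the pool size. It also does not depend on the sign, since reflection in $a_i^\perp$ exchanges the two caps and preserves $g_j^\perp$.

We have $|p_j|^2\le1+|\langle\bar a_j,g_j^\perp\rangle|$. By (4) in dimension $d-1$, it follows that $|p_j|\le1+\mu$ except with probability $m^{-3}$. Apply Lemma 6 with $\tau=(1+\mu)t_\ell$ and $u=\eta\lambda/4$. Its bound is at most
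$$m^{-3}+m^{-\eta^2/16}+m^{-\eta/4+o(1)}=o(1/k).$$
Let $V_i$ be the convolution of the $V_{i\ell}$. By (7) and linearity of expectation, uniformly in $i$,
$$\mathbb E_A\,\mathrm{TV}\big(\mathrm{law}(AX_i^\pm+z\mid A),\ V_i*\mathcal N\big)=o(1).\tag{10}$$
Here TV is counted as one when (8) fails. No independence between pools is needed.

### B.3 Two tests

*The interference bound.* Fix one target $i$ and compare the inputs $X_i^\pm+3J(t)e_i$. Both are nonnegative. By (10), w.h.p. their observation laws are at TV distance $o(1)$. By (9), a decoder with tolerance below $\kappa I'/|a_i|$ would distinguish them, with both error probabilities at most $1/4+o(1)$. This is impossible, which proves the first bound.

*The combined bound.* Now let $\kappa=1$. Under $V_{i\ell}$ we can write $p=Rw$, where $w$ is uniform on the unit sphere of $a_i^\perp$. The radius $R\le1$ is independent of $w$, and its law does not depend on $i$.

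Let $h$ be an independent copy of one coordinate of a uniform unit vector. Then $w'=ha_i+\sqrt{1-h^2}\,w$ is uniform on the full sphere, and
$$\mathbb E(w'-w)=0,\qquad \mathbb E|w'-w|^2\le2\,\mathbb Eh^2=2/d.$$
Replace $w$ by $w'$ independently in every summand of $V_i$. The sum moves by at most $\lambda\sqrt{2k/d}=o(1)$ in expected norm. Since $\mathrm{TV}(N(a,I),N(b,I))\le|a-b|$, there is a deterministic law $V$ with $\mathrm{TV}(V_i*\mathcal N,V*\mathcal N)=o(1)$ for every $i$.

Under hypothesis $b\in\{1,2\}$, choose $i$ uniformly from $F_b$ and use the nonnegative input $(1-\eta)\lambda e_i+X_i^-$. By (10), w.h.p. the observation law is within $o(1)$ of $\hat U_b*V*\mathcal N$. Here $\hat U_b$ is the empirical law of the vectors $(1-\eta)\lambda a_i$, $i\in F_b$.

Apply Lemma 6 with $\tau=(1-\eta)\lambda$ and $u=\eta\lambda/2$, for which $e^{\tau^2/2+\tau u}=m^{1-\eta}$. It shows that w.h.p. $\hat U_1*\mathcal N$ and $\hat U_2*\mathcal N$ are within $o(1)$ of the same law. The two hypotheses are therefore at TV distance $o(1)$.

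However, $\max_{i\in F_1}x_i$ is at least $(1-\eta)\lambda+I'$ under the first hypothesis and zero under the second. A tolerance below half this gap would distinguish them. Letting $\eta\to0$ proves Lemma 1. ∎

For profiles with entries in $\{0,\lambda/\sqrt2\}$, these inputs have entries $O(\lambda+I)$. Discarding weak features lowers $I$ in steps of size $o(\lambda)$. To rule out a tolerance $\varepsilon\ge\lambda$ we may thus assume $I\le2\varepsilon$, so inputs in $[0,1]^m$ suffice when $\varepsilon$ is below an absolute constant.

## C Upper bound for nonlinear decoding

Fix a dictionary satisfying Lemma 4 and $\delta_{4(k+q)}\le\delta$, where $\delta=2C_0\mu\sqrt{k+q}\to0$.

### C.1 The decoder

1. **Split the noise**, as in Rasines and Young (2023). Draw $g\sim\mathcal N$, and set $y'=y+\eta g$ and $y''=y-g/\eta$. Their noises $z'=z+\eta g$ and $z''=z-g/\eta$ are independent.

2. **Run IHT** (Blumensath and Davies, 2009). Let $u(w)=w+A^\top(y'-Aw)$. Let $f$ set entries of magnitude at most $3\lambda/2$ to zero, and let TopK keep the $k$ entries of largest magnitude. From $w_0=0$, iterate $w_{n+1}=\mathrm{TopK}(f(u(w_n)))$ for $N=\lceil\log_2(2|y'|+4)\rceil$ steps. Set $u=u(w_N)$.

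3. **Select features for each target.** Put
$$K_i=\{j\ne i:\ u_j^2+d\rho_{ij}^2>(1+5\eta)^2\lambda^2\}.$$

4. **Cancel them.** If $|K_i|\le2k+q$, find $\beta_i$ with $|\beta_i|\le2\delta$ and
$$\langle a_i,\beta_i\rangle=0,\qquad \langle a_j,\beta_i\rangle=\rho_{ij}\ \ (j\in K_i),\qquad |\langle a_j,\beta_i\rangle|\le\eta\mu\ \ \text{for all other }j.$$
If $K_i$ is larger, set $\beta_i=0$.

5. **Read out** $v_i=\langle a_i,y\rangle-\langle\beta_i,y''\rangle$.

Lemma 5 supplies $\beta_i$, with $T=K_i\cup\{i\}$, $n=k+q$, $\theta=\delta$ and $\gamma=\eta\mu$. Indeed, the prescribed vector has squared norm at most $8n\mu^2$ by Lemma 4(a). It also has norm at most $\delta$ by restricted isometry, which gives the bound on $|\beta_i|$.

### C.2 Noise concentration

Fix $x\in\Sigma_k$ with support $S$. Let $H=\{j:|x_j|>2\lambda\}$ and $W=S\setminus H$, so that $J:=J(x)=\mu\|x_W\|_1$.

Let $S'$ consist of $S$ and all $i\notin S$ having $|\rho_{ij}|>\eta\mu$ for at least $q$ indices $j\in S$. By Lemma 4(b), $|S'|\le k+qk^q=m^{o(1)}$.

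Let $P_H$ be the projection onto the span of $A_H$. Define $x^\circ$, supported on $H$, by $Ax^\circ=Ax_H+P_Hz'$. Put
$$\xi=A^\top z,\quad \xi'=A^\top z',\quad \xi^\circ=A^\top(I-P_H)z',\quad \zeta=(A^\top A-I)(x_H-x^\circ).$$
All coordinates of these four vectors are centered Gaussians. Their standard deviations are at most $1$, $1+\eta$, $1+\eta$ and $3\delta$, respectively. Those of $x^\circ-x_H$ are at most $2$.

Given $y'$, each $\langle\beta_i,z''\rangle$ is a centered Gaussian with standard deviation at most $4\delta/\eta$. The tail bound $\mathbb P(|N(0,1)|>s)\le e^{-s^2/2}/s$ now shows that, with probability $1-o(1)$ uniformly in $x$,
$$\|\xi\|_\infty\le\lambda,\qquad\|\xi^\circ\|_\infty\le1.1\lambda,$$
$$\|\xi_{S'}\|_\infty,\ \ \|\xi'_S\|_\infty,\ \ \|x^\circ-x_H\|_\infty,\ \ \|\zeta\|_\infty,\ \ \max_i|\langle\beta_i,z''\rangle|\ \le\ \eta\lambda.$$
Assume these events, together with Lemma 4(c) for $\tilde z=z'/\sqrt{1+\eta^2}$.

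### C.3 Error of the preliminary estimate

Let $u^\circ=x^\circ+\xi^\circ$. Since $y'=A(x^\circ+x_W)+(I-P_H)z'$,
$$u(w)=u^\circ+x_W+(A^\top A-I)(x^\circ+x_W-w).$$
On $H$ we have $u_j^\circ=x_j^\circ$ and $|u_j^\circ|\ge1.9\lambda$. Off $H$ we have $x_j^\circ=0$ and $|u_j^\circ|\le1.1\lambda$. Checking both outcomes of the threshold gives
$$|f(s)-x_j^\circ|\le5|s-u_j^\circ|\quad\text{for every }s\in\mathbb R.$$

Let $T=H\cup\operatorname{supp}w_{n+1}$. Since $w_{n+1}$ is a best $k$-term approximation of $f(u(w_n))$,
$$\begin{aligned}|w_{n+1}-x^\circ|&\le2\,|(f(u(w_n))-x^\circ)_T|\\&\le10\big(|x_W|+\delta|x^\circ+x_W-w_n|\big)\le11|x_W|+\tfrac12|w_n-x^\circ|.\end{aligned}$$
Also $Ax^\circ=P_H(y'-Ax_W)$, so $|x^\circ|\le2|y'|+4|x_W|$. The choice of $N$ gives $|w_N-x^\circ|\le23|x_W|+1$. Hence
$$u=x+\xi'+\zeta+\omega,\qquad \omega=(A^\top A-I)(x^\circ+x_W-w_N),$$
where $|\omega_T|\le\delta(24|x_W|+1)$ for every set $T$ of size at most $k$.

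Let $E=\{j:|\omega_j|>\eta\lambda\}$. Since $|x_W|\le2\lambda\sqrt k$ and $\delta\to0$, we have $|E|<k$. Using $|x_W|^2\le2\lambda\|x_W\|_1$,
$$\mu\|\omega_E\|_1\le\frac{\mu|\omega_E|^2}{\eta\lambda}=o(\lambda+J).\tag{11}$$

For $j\in K_i\setminus(S\cup E)$, the triangle inequality in $\mathbb R^2$ gives $(\xi'_j)^2+d\rho_{ij}^2>(1+3\eta)^2\lambda^2$. By Lemma 4(c), there are fewer than $q$ such indices. Thus $|K_i|\le2k+q$ for every $i$.

### C.4 Error decomposition

By construction,
$$v_i-x_i=\underbrace{\xi_i-\langle\beta_i,z''\rangle}_{\text{noise}}+\underbrace{\sum_{j\in S\setminus(K_i\cup\{i\})}\langle a_i-\beta_i,a_j\rangle x_j}_{\text{interference}}.$$
Every $j$ in this sum satisfies $u_j^2+d\rho_{ij}^2\le(1+5\eta)^2\lambda^2$. In particular,
$$|\langle a_i-\beta_i,a_j\rangle|\le|\rho_{ij}|+\eta\mu\le2\mu.$$

If $j\in E$, then $|x_j|\le2\lambda+|\omega_j|\le3|\omega_j|/\eta$. By (11), these terms contribute $o(\lambda+J)$.

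If $j\notin E$, then $|u_j-x_j|\le3\eta\lambda$, so $x_j^2+d\rho_{ij}^2\le(1+8\eta)^2\lambda^2$. Therefore $j\in W$ and
$$|\rho_{ij}|+\eta\mu\le\mu\sqrt{(1-x_j^2/\lambda^2)_+}+6\sqrt\eta\,\mu.$$
These terms contribute at most $I(x)+6\sqrt\eta\,J$.

For $i\in S'$, the noise is at most $2\eta\lambda$, which gives the first alternative of Lemma 2.

For $i\notin S'$, we have $x_i=0$, and fewer than $q$ overlaps in the sum exceed $\eta\mu$. The terms outside $E$ then contribute at most $2\eta J+4q\mu\lambda=2\eta J+o(\lambda)$. The noise is at most $(1+\eta)\lambda$, which gives the second alternative. This proves Lemma 2. ∎

### C.5 Proof of Theorem 1 and Corollary 1

Lemma 1 is the lower bound of the theorem. For $x\in\mathcal X(t)$, the unrestricted coordinate adds only $O(\mu\lambda)=o(\lambda)$ to $I$ and $J$. Set $I=I(t)$ and $\Delta'=8\sqrt\eta\,(\lambda+J(t))$. By Lemma 2, with probability $1-o(1)$ each $x_i$ belongs to
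$$[v_i-I-\Delta',\ v_i+I+\Delta']\ \cup\ \begin{cases}\{0\}&\text{if }|v_i|\le\lambda+\Delta',\\ \varnothing&\text{otherwise.}\end{cases}$$
The smallest interval containing this set has length at most $\max\{2I,\lambda+I\}+2\Delta'$. Output its midpoint and let $\eta\to0$. This proves Theorem 1.

Every $x\in\Sigma_k$ has $I(x)\le I_k$ and $J(x)\le4I_k$, so the same construction gives the upper bound of Corollary 1. For both lower bounds, apply Lemma 1 with $t_\ell=\lambda/\sqrt2$. For this profile $I(t)=(1-1/k)I_k=I_k-o(\lambda)$ and $J(t)=\sqrt2\,I(t)$. ∎

## D Nonlinear encoding

### D.1 Proof of Lemma 3

Let $M=B^\top A$ and fix $S$ with $|S|\le k$. By scaling, every $x$ supported in $S$ has a $c$ supported in $S$ with $\|Mc-x\|_\infty\le\varepsilon\|x\|_\infty$. Apply this repeatedly to the residual on $S$. The residual decays geometrically, so $M_{SS}$ has dense range and is invertible. Summing the errors outside $S$ gives
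$$\|M_{jS}M_{SS}^{-1}\|_1\le\varepsilon':=\frac\varepsilon{1-\varepsilon}\qquad(j\notin S).$$
This is a form of the exact recovery condition of Tropp (2004), and it is unchanged by rescaling columns.

Replace $M$ by $MD$, where $D=\operatorname{diag}(1/M_{ii})$. Let $\theta_s$ be the maximum of $\|M_{jS}\|_1$ over $|S|\le s$ and $j\notin S$. For $|S|\le s$, each row of $M_{SS}$ has $\ell_1$ norm at most $1+\theta_{s-1}$. Hence $\theta_s\le\varepsilon'(1+\theta_{s-1})$. Induction gives $\theta_k\le\varepsilon'/(1-\varepsilon')=\varepsilon/(1-2\varepsilon)$, which is the claim. ∎

### D.2 Upper bound in Theorem 2

Let $n=r+1$ and $\delta=C_0\mu\sqrt{k+n}$. Fix disjoint sets $R,S$ of sizes $n,k$, and unit vectors $p\in\mathbb R^R$, $p'\in\mathbb R^S$. Given $A_S$ with $|A_Sp'|^2\le1+\delta$, the exponential moment bound preceding (4) yields
$$\mathbb P(p^\top A_R^\top A_Sp'>s\mid A_S)\le e^{-ds^2/(2(1+\delta))}.\tag{12}$$
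Take $s=(1+\eta)\mu\sqrt{k+n}$. There are at most $m^{k+n}$ pairs of sets and $(3/\eta)^{k+n}$ pairs of points in $\eta$-nets of the two spheres. Thus w.h.p. all these blocks have operator norm at most $s/(1-2\eta)$. Since $\eta$ is arbitrary, Lemma 5 applies with $\theta=(1+o(1))\mu\sqrt{k+n}$.

Use $T=\operatorname{supp}x$ and $w=(1-\varepsilon)x_T$. The resulting vector $\beta=Ac$ uses at most $r$ auxiliary features and has the claimed norm. Its readout error is at most $\varepsilon$ on $T$, and at most $(1+o(1))(1-\varepsilon)\Gamma_+$ elsewhere. Choosing $\varepsilon$ to equate these proves the bound.

### D.3 Lower bound in Theorem 2

Let $n=\lfloor(1+\eta)r\rfloor+1$, so that $n-r\ge\eta n/3$. Put
$$\rho=\mu/\sqrt{\min(n,k)},\qquad\delta=2C_0\mu\sqrt{k+n}.$$
By (6), w.h.p. $\delta_{k+2n}\le\delta$. We first find disjoint sets $R,S$ of sizes $n,k$ with
$$\|A_R^\top A_S-\rho\mathbf 1\mathbf 1^\top\|_{\rm op}\le2\eta\rho\sqrt{nk}.\tag{13}$$

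Fix a set $P$ of size $\min(n,k)$, and let $v=A_P\mathbf 1/|A_P\mathbf 1|$. By (4) and (5), w.h.p. at least $m^\eta$ other columns have $\alpha_j=\langle v,a_j\rangle\in[(1-\eta)\mu,(1+\eta)\mu]$. Let $Q$ be the first $\max(n,k)$ of them. Then
$$A_P^\top A_Q=(A_P^\top v)\alpha_Q^\top+A_P^\top(I-vv^\top)A_Q,$$
and restricted isometry gives $\big|A_P^\top v-\mathbf 1/\sqrt{|P|}\big|=O(\delta)$.

Given $A_P$ and all $\alpha_j$, the directions of the components orthogonal to $v$ are independent and uniform. Apply (12) in dimension $d-1$ with $1/4$-nets. The second term then has norm $O\big(\sqrt{(k+n)/d}\,(\ln m)^{1/4}\big)=o(\mu\sqrt{|Q|})$ w.h.p. Since $\mu\sqrt{|Q|}=\rho\sqrt{nk}$, this proves (13) with $\{R,S\}=\{P,Q\}$.

Take $x=\mathbf 1_S$. Suppose $c$ has auxiliary support $T$ with $|T|\le r$, and $\|A^\top Ac-x\|_\infty\le\varepsilon$. We may assume $\varepsilon\le\min(1,\rho k)$, since otherwise (14) below already holds. Then $\varepsilon\sqrt r\le\delta\sqrt k$.

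Restricted isometry on $S\cup T$ gives $|c|\le3\sqrt k$. It also shows that $c$ is within $3\delta\sqrt k$ of its readout on $S\cup T$. Hence
$$\sum_{j\in S}c_j\ge k(1-\varepsilon-3\delta),\qquad|c_T|\le4\delta\sqrt k.$$

The set $R'=R\setminus T$ has at least $\eta n/3$ elements, all inactive. Averaging their readouts and using (13),
$$\varepsilon\ge\rho k(1-\varepsilon-3\delta)-\frac{6\eta\rho k\sqrt n+4\delta^2\sqrt k}{\sqrt{|R'|}}\ge\rho k\,(1-\varepsilon-12\sqrt\eta).$$
The last step uses $\delta\sqrt{k/n}=O(\rho k)$ and $\delta\to0$. Therefore
$$\varepsilon\ge(1-12\sqrt\eta)\frac{\rho k}{1+\rho k}.\tag{14}$$
Finally, $\rho k=\mu\max(k/\sqrt n,\sqrt k)\ge\Gamma_-/\sqrt{1+\eta}$. Letting $\eta\to0$ completes the proof. ∎
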